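\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbf R}
\newcommand{\CC}{\mathbf C}
\newcommand{\ii}{\mathrm i}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the Sharp Linear Convergence Rate of the ADMM\\ with Multi-Block Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unmodified $N$-block alternating direction method of multipliers (ADMM) is known to
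converge linearly when $N-1$ of the functions are strongly convex, the penalty $\gamma$ is
small, and certain smoothness and rank conditions hold. We show, on a larger range of
penalties, that the smoothness and rank conditions can be replaced by quadratic growth of the
dual gap, which is also necessary. For $N\ge3$ and dual condition number $\kappa$, the
worst-case number of iterations per digit of accuracy, with the best penalty, is
$\Theta(\kappa(\log N)^{2/3})$. In particular, the $\sqrt\kappa$ complexity of the two-block
method is lost with a third block. In the first scenario of Lin, Ma and Zhang, we find the
exact worst-case convergence factor on an explicit range of penalties. It equals
$1/(1+\gamma\mu)$, where $\mu$ is the dual growth constant, whatever the number of blocks.
We also answer their question about problems in which every block is constrained.
\end{abstract}

\section{Introduction}

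We study when, and how fast, the ADMM converges linearly on the problem
\begin{equation}\label{P}
\min\ f_1(x_1)+\cdots+f_N(x_N)\quad\text{s.t.}\quad A_1x_1+\cdots+A_Nx_N=b .
\end{equation}
Here $N\ge2$, $A_i\in\RR^{p\times n_i}$, and each $f_i$ is proper, closed and convex, so it
may contain the indicator function of a constraint set. With the augmented Lagrangian
\[
\mathcal L_\gamma(x;\lambda)=\sum_if_i(x_i)-\Big\langle\lambda,\sum_iA_ix_i-b\Big\rangle
+\frac\gamma2\Big\|\sum_iA_ix_i-b\Big\|^2,\qquad\gamma>0,
\]
the $k$th iteration reads
\begin{equation}\label{admm}
\left\{\begin{aligned}
x_i^k&\in\argmin_{x_i}\mathcal L_\gamma(x_1^k,\ldots,x_{i-1}^k,x_i,x_{i+1}^{k-1},\ldots,
x_N^{k-1};\lambda^{k-1}),\quad i=1,\ldots,N,\\
\lambda^k&=\lambda^{k-1}-\gamma\Big(\sum_iA_ix_i^k-b\Big).
\end{aligned}\right.
\end{equation}
We write $\sigma_i$ for a strong convexity modulus of $f_i$ and $L_i$ for a Lipschitz
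constant of $\nabla f_i$, when these exist.

For $N=2$ the theory is sharp. Deng and Yin \cite{DY} gave several sufficient conditions for
linear convergence. Giselsson and Boyd \cite{GB} found the tight rate when one function is
smooth and strongly convex and its matrix has full row rank; with the best penalty, the
complexity is the square root of the dual condition number. Han, Sun and Zhang \cite{HSZ}
obtained linear rates from an error bound. Zamani, Abbaszadehpeivasti and de Klerk \cite{ZAK}
showed that, in the presence of strong convexity, linear convergence is characterized by a
Polyak--\L{}ojasiewicz inequality for the dual.

For $N\ge3$ the method can diverge \cite{CHYY}, even if the last matrix is the identity
\cite{XW}. For small $\gamma$ it converges if all functions are strongly convex \cite{HY},
and for $N=3$ one such function suffices \cite{CHY,LST}. Lin, Ma and Zhang \cite{LMZ} proved
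global linear convergence when $f_2,\ldots,f_N$ are strongly convex, in three scenarios:
\begin{enumerate}
\item $\nabla f_N$ is Lipschitz and $A_N$ has full row rank;
\item all $\nabla f_i$ are Lipschitz and $f_1$ is strongly convex;
\item all $\nabla f_i$ are Lipschitz and $A_1$ has full column rank.
\end{enumerate}
In each scenario their penalty satisfies
\begin{equation}\label{oldrange}
\gamma\|A_i\|^2/\sigma_i<4/c_i\quad(2\le i\le N),\qquad
c_i=(2N-i)(i-1)\ \ (i<N),\quad c_N=c_{N-1}.
\end{equation}
The closest later work is that of Tao and Yuan \cite{TY}. They proved convergence when only
$f_3,\ldots,f_N$ are strongly convex, for $\gamma$ up to order
$\min_{i\ge3}\sigma_i/(N\|A_i\|^2)$, and linear convergence under further sufficient
conditions. In a different direction, Hong and Luo \cite{HL} obtained a linear rate from
error bounds after shortening the multiplier step, which changes the algorithm.

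{\bf Our contribution.} Suppose that all functions except possibly $f_j$ are strongly convex.
Let $\ell$ bound $\lambda_{\max}(\sum_{i\ne j}A_iA_i^\top/\sigma_i)$, let $\mu\le\ell$ be a
quadratic growth constant of the dual gap, and put $\kappa=\ell/\mu$. We prove the following
for \eqref{admm}.
\begin{itemize}
\item Quadratic growth is necessary and sufficient for linear convergence, on a range of
penalties that contains \eqref{oldrange} when $j=1$ (Theorems \ref{thm:main} and
\ref{thm:iff}). The three scenarios are special cases.
\item For $N\ge3$, the worst-case convergence factor with the best penalty is
$1-\Theta\big(\kappa^{-1}(\log N)^{-2/3}\big)$ (Corollary \ref{cor:complexity} and Theorem
\ref{thm:lower}). The lower bound holds for all $\gamma>0$ on one quadratic problem, which
belongs to all three scenarios.
\item In scenario 1, on an explicit range of penalties, the worst-case factor is exactly
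$1/(1+\gamma\mu)$ with $\mu=\lambda_{\min}(A_NA_N^\top)/L_N$ (Theorem \ref{thm:exact}).
\item It is asked in \cite[Remark 3.5]{LMZ} whether the rate remains linear when all blocks
are constrained. For smooth objectives it does if the sets are polyhedral (Corollary
\ref{cor:growth}), but not in general (Section \ref{sec:example}).
\end{itemize}
We know of no earlier necessary condition, exact factor, or matching complexity bound for
\eqref{admm} with $N\ge3$ in this setting.

Section \ref{sec:pre} fixes notation and proves three lemmas. Section \ref{sec:main} contains
the theorems and the examples, and Section \ref{sec:end} concludes.

\section{Preliminaries and Technical Lemmas}\label{sec:pre}

\begin{assumption}\label{ass}
Problem \eqref{P} has a KKT point, that is, a feasible $x^*$ and a $\lambda^*$ with
$A_i^\top\lambda^*\in\partial f_i(x_i^*)$ for all $i$. The subproblems in \eqref{admm} have
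solutions. For some index $j$, each $f_i$ with $i\ne j$ is $\sigma_i$-strongly convex with
$\sigma_i>0$.
\end{assumption}

This assumption is in force throughout. We fix $x^*$, let $\Lambda^*$ be the set of its
multipliers, and write $\dist(\lambda)$ for the distance from $\lambda$ to $\Lambda^*$. Define
\[
D_i(y)=\sup_{x_i}\big\{\ip{y}{A_i(x_i-x_i^*)}-f_i(x_i)+f_i(x_i^*)\big\},\qquad D=\sum_iD_i .
\]
Each $D_i$ is convex and nonnegative. The function $D$ is the optimal value minus the dual
function, and it vanishes exactly on $\Lambda^*$.

\begin{definition}
\emph{Quadratic growth} holds on $\mathcal Y\subset\RR^p$ with constant $\mu>0$ if
$D(\lambda)\ge\frac\mu2\dist^2(\lambda)$ for all $\lambda\in\mathcal Y$.
\end{definition}

{\bf Notations.} For $i\neq j$ let $B_i=A_i/\sqrt{\sigma_i}$, and let $B=[B_i]_{i\ne j}$. Fix
$\ell>0$ with $\ell\ge\|B\|^2$. Let $T$ be the strictly upper block triangular part of
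$B^\top B$. Its numerical radius $\tau$ is the maximum of $|z^*Tz|$ over complex unit vectors
$z$; recall that $\tau\le\|T\|\le2\tau$. The error $e_k\geq0$ is defined by
\[
e_k^2=\gamma^{-1}\dist^2(\lambda^k)+\sum_{i\ne j}\sigma_i\|x_i^k-x_i^*\|^2
+\gamma\|A_j(x_j^k-x_j^*)\|^2 .
\]
We call $\gamma$ \emph{admissible} if it lies in one of the ranges of Table \ref{tab}, and we
then take $\eta$ from the same row.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}\hline
range & index $j$ & condition on $\gamma$ & $\eta$\\\hline\hline
A & $j=1$ & $2\gamma\tau<1$ & $(1-2\gamma\tau)/2$\\\hline
B & arbitrary & $\gamma\ell\le10^{-4}(\log_2N)^{-2/3}$ & $1/2$\\\hline
\end{tabular}
\caption{Admissible penalties. Range A has good constants, and range B has the best order in
$N$.}\label{tab}
\end{table}

The first lemma concerns $T$. Part (i) is the classical bound on triangular truncation
\cite{KP}, which was applied to Gauss--Seidel methods in \cite{Osw,SH}.

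\begin{lemma}\label{lem:T}
{\rm(i)} $\|T\|\le\ell\log_2N$.

{\rm(ii)} There is a real symmetric $M$ with $0\preceq M\preceq\tau I$ such that, for all real
$z,z'$ and all $q>0$,
\begin{equation}\label{ando}
\ip{z}{T(z-z')}\le(1+q)\tau\|z\|^2-q\|z\|_M^2+q^{-1}\|z'\|_M^2,
\qquad\text{where }\|z\|_M^2=\ip z{Mz}.
\end{equation}

{\rm(iii)} Let $j=1$ and $\ell_i=\gamma\|A_i\|^2/\sigma_i$. If
$\theta:=\sum_{i\ge2}\ell_i/(1+\ell_i)<1$, then $\gamma$ lies in range A. This is the case if
$N\geq3$ and \eqref{oldrange} holds.
\end{lemma}

\begin{proof}
(i) Bisect the set of blocks repeatedly. This writes $T$ as a sum of at most
$\lceil\log_2N\rceil\le2\log_2N$ matrices. Each consists of off-diagonal submatrices of
$B^\top B-\frac\ell2I$ that occupy disjoint rows and disjoint columns, so each has norm at most
$\ell/2$.

(ii) Ando's theorem \cite{Ando} states that if $T$ has numerical radius at most $\tau$, then
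$\left(\begin{smallmatrix}\tau I+Z&T\\T^*&\tau I-Z\end{smallmatrix}\right)\succeq0$ for some
Hermitian $Z$. Taking real parts, we may assume that $Z$ is real. With $M=(\tau I-Z)/2$ we get
$|\ip z{Tz'}|\le q(\tau\|z\|^2-\|z\|_M^2)+q^{-1}\|z'\|_M^2$. Now add
$\ip z{Tz}\le\tau\|z\|^2$.

(iii) By the Cauchy--Schwarz inequality,
\[
2\gamma|z^*Tz|\le\Big(\sum_i\sqrt{\ell_i}\|z_i\|\Big)^2-\sum_i\ell_i\|z_i\|^2
\le\sum_i\big(\theta(1+\ell_i)-\ell_i\big)\|z_i\|^2\le\theta\|z\|^2 .
\]
Under \eqref{oldrange} we have $\theta<\sum_{i\geq 2}4/(4+c_i)$. This sum is $1$ for $N=3$ and
$34/35$ for $N=4$. For $N\ge5$, since $c_i$ is nondecreasing, it is at most
$\frac2{N+1}+\big(\frac2{2N-1}+\frac{2(N-3)}{3N-4}\big)\le\frac13+\frac23$.
\end{proof}

Replacing $(A_i,b,\lambda)$ by $(\sqrt\gamma A_i,\sqrt\gamma\,b,\lambda/\sqrt\gamma)$ turns the
penalty into $1$, multiplies $\ell$, $\tau$ and $\mu$ by $\gamma$, and preserves $e_k$.
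\emph{We therefore take $\gamma=1$ in the rest of this section and in the proofs of Theorems
\ref{thm:main}, \ref{thm:iff} and \ref{thm:exact}.}

For any sequence write $\Delta a^k=a^k-a^{k-1}$, and set $x^{-1}=x^0$. Put
\[
u_i^k=A_i(x_i^k-x_i^*),\quad s^k=\sum_iu_i^k,\quad
z^k=\big(\sqrt{\sigma_i}(x_i^k-x_i^*)\big)_{i\ne j},\quad v^k=Bz^k=s^k-u_j^k,
\]
\[
y_i^k=\lambda^k+\sum_{l>i}\Delta u_l^k,\qquad h^k=\big(B_i^\top(y_j^k-y_i^k)\big)_{i\ne j}.
\]
A vector without a superscript is taken at iteration $k$. For $k\ge1$, the optimality
conditions of \eqref{admm} are
\begin{equation}\label{opt}
A_i^\top y_i^k\in\partial f_i(x_i^k),\qquad\Delta\lambda^k=-s^k .
\end{equation}
Hence $D_i(y_i)=\ip{y_i}{u_i}-f_i(x_i)+f_i(x_i^*)$ and $u_i\in\partial D_i(y_i)$. For
$\lambda^*\in\Lambda^*$ and $k\ge1$ let
\[
F_k=\sum_i\big(f_i(x_i)-f_i(x_i^*)-\ip{\lambda^*}{u_i}\big),\quad G_k=\sum_iD_i(y_i),\quad
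\Gamma_k=F_k+G_k=\sum_i\ip{y_i-\lambda^*}{u_i}.
\]
Strong convexity gives $F_k\ge\half\|z\|^2$ and $G_k\ge\half\|z\|^2$, so that
$\Gamma_k\ge\|z\|^2$. Expanding $\lambda^{k-1}=\lambda^k+s^k$, we obtain
\begin{equation}\label{basic}
\half\|\lambda^k-\lambda^*\|^2-\half\|\lambda^{k-1}-\lambda^*\|^2=-\Gamma_k+X_k,\qquad
X_k:=\sum_{i<l}\ip{u_i}{\Delta u_l}-\half\|s\|^2 .
\end{equation}

The next lemma absorbs $X_k$ into a potential. In range A the argument refines
\cite[Lemma 2.2]{LMZ}. In range B the potential also contains primal and dual function values,
an idea used in another form in \cite{HL}.

\begin{lemma}\label{lem:E}
Let $\gamma=1$ be admissible. There are real numbers $E_k$ and $R_k\ge0$ $(k\ge1)$, and
$E_0\in(-\infty,\infty]$, none depending on $\lambda^*$, such that for all $k\ge1$ and
$\lambda^*\in\Lambda^*$,
\begin{gather}
\half\|\lambda^k-\lambda^*\|^2+E_k+\eta(\Gamma_k+R_k)\le
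\half\|\lambda^{k-1}-\lambda^*\|^2+E_{k-1},\label{E1}\\
E_k\ge\tfrac\eta2\|z^k\|^2-\tfrac1{12}\dist^2(\lambda^k),\label{E2}\\
\ell\max\{E_k,0\}+\|h^k\|^2+\ell\|y_j^k-\lambda^k\|^2\le9(1+\ell)^2(G_k+R_k).\label{E3}
\end{gather}
If $x^0=x^*$, then $E_0\le D(\lambda^0)/\ell$.
\end{lemma}

\begin{proof}
\emph{Range A.} Set
\[
E_k=\half\|v^k\|^2+\|z^k\|_M^2+\tfrac\eta2\|z^k\|^2,\qquad
R_k=\half\big(\|z^k\|^2+\|z^{k-1}\|^2\big).
\]
Since $u_1=s-v$, we have $X_k=\ip{s-v}{\Delta v}-\half\|s\|^2+\ip z{T\Delta z}$. Moreover,
\[
\ip{s-v}{\Delta v}-\half\|s\|^2\le\half\|\Delta v\|^2-\ip v{\Delta v}
=\half\|v^{k-1}\|^2-\half\|v^k\|^2 .
\]
Using \eqref{ando} with $q=1$, and $2\tau=1-2\eta$, we get
$X_k+E_k-E_{k-1}\le(1-\eta)\|z\|^2-\eta R_k$. With \eqref{basic} and $\|z\|^2\le\Gamma_k$, this
proves \eqref{E1}.

Next, $E_k\le(1+\ell)R_k$, $y_1-\lambda=B\Delta z$ and $h=(B^\top B-T)\Delta z$. As
$\|T\|\le1$ and $\|\Delta z\|^2\le4R_k$, \eqref{E3} follows. Inequality \eqref{E2} is clear,
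and $E_0=0$ if $x^0=x^*$.

\emph{Range B.} Let $\epsilon=10^{-4}$. Then $\ell\le\epsilon$, and
$\sqrt\ell\,\|T\|\le\epsilon$ by Lemma \ref{lem:T}(i). Split $v=v_-+v_+$, where
$v_-=\sum_{i<j}u_i$ and $v_+=\sum_{i>j}u_i$; thus $y_j=\lambda+\Delta v_+$. Define
\[
P_k=\sum_{i\ne j}\big(f_i(x_i^k)-f_i(x_i^*)\big)-\ip{\lambda^k}{v^k},\qquad
\Phi_k=P_k+D_j(y_j^k),\qquad r_k^2=\|s^k\|^2+\|\Delta z^k\|^2,
\]
\[
t=\Big(\frac{r_k^2+r_{k-1}^2}{\ell}\Big)^{1/2},\qquad
E_k=\frac{\Phi_k+r_k^2/4}{12\ell},\qquad R_k=\frac{t^2}{50}.
\]
The vectors $s$ and $\Delta z$ have norm at most $\sqrt\ell\,t$. The vectors $\Delta v$,
$\Delta v_\pm$ and $\Delta v_+^{k-1}$ have norm at most $\ell t$. Also
$\|\Delta u_j\|=\|\Delta s-\Delta v\|\le2\sqrt\ell\,t$.

Let $g=(B_i^\top(y_i-\lambda))_{i\ne j}$. This vector is $T\Delta z$ with $B_i^\top\Delta u_j$
added in the blocks $i<j$. Hence $\|g\|\le3\epsilon t$, and
\begin{equation}\label{XB}
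X_k=\ip zg+\ip{s-v}{\Delta v_+}-\half\|s\|^2
\le4\epsilon t\|z\|+\half\epsilon^2t^2\le\tfrac14\|z\|^2+17\epsilon^2t^2 .
\end{equation}
In proving \eqref{E1} we may assume that $\Phi_{k-1}$ is finite. For $i\ne j$, strong convexity
gives $f_i(x_i^k)-f_i(x_i^{k-1})\le\ip{y_i}{\Delta u_i}-\half\|\Delta z_i\|^2$. Since
$\ip{\Delta z}{T\Delta z}\le\half\|\Delta v\|^2$, it follows that
\[
P_k-P_{k-1}\le-\half\|\Delta z\|^2+\ip s{v-\Delta v}+\half\|\Delta v\|^2
+\ip{\Delta v_-}{\Delta u_j}.
\]
From $s-v=u_j\in\partial D_j(y_j)$ we get
\[
D_j(y_j^k)-D_j(y_j^{k-1})\le\ip{s-v}{-s+\Delta v_+^k-\Delta v_+^{k-1}}.
\]
We add these inequalities, and then use the norm bounds above,
$2\ip sv\le\half\|s\|^2+2\ell\|z\|^2$, and $\sqrt\ell\le10^{-2}$:
\begin{align*}
\Phi_k-\Phi_{k-1}&\le-\half\|\Delta z\|^2-\|s\|^2+2\ip sv
+\ell^{3/2}\big(\tfrac{11}2t^2+2t\|z\|\big)\\
&\le-\half r_k^2+\ell\big(3\|z\|^2+\tfrac18t^2\big).
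\end{align*}
Thus $E_k-E_{k-1}\le\frac14\|z\|^2-t^2/96$. Together with \eqref{XB} this gives
$X_k+E_k-E_{k-1}\le\half\|z\|^2-t^2/100$, and \eqref{E1} follows.

Strong convexity at $x^*$, with the multiplier nearest to $\lambda^k$, gives
\[
P_k\ge\half\|z\|^2-\sqrt\ell\,\|z\|\dist(\lambda^k)\ge\tfrac14\|z\|^2-\ell\dist^2(\lambda^k),
\]
which implies \eqref{E2}. On the other hand,
$P_k=\ip zg-\sum_{i\ne j}D_i(y_i)\le3\epsilon t\|z\|$. Since $\|z\|^2\le2G_k$, we obtain
$12\ell E_k\le2G_k+2\epsilon t^2$. Also $\|h\|=\|B^\top\Delta v_+-g\|\le4\epsilon t$ and
$\|y_j-\lambda\|\le\epsilon t$. The left side of \eqref{E3} is therefore at most $G_k+R_k$.
Finally, $E_0=D_j(\lambda^0)/(12\ell)$ if $x^0=x^*$.
\end{proof}

Our potential is
\[
W_k=\half\dist^2(\lambda^k)+E_k\ \ge\ \tfrac5{12}\dist^2(\lambda^k)+\tfrac\eta2\|z^k\|^2
\qquad(k\ge1).
\]
For general $\gamma$, $W_k$ denotes this quantity for the rescaled problem. The last lemma
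bounds the whole sequence by the initial error.

\begin{lemma}\label{lem:stab}
Let $\gamma=1$ be admissible and let $\lambda^*$ be the point of $\Lambda^*$ nearest to
$\lambda^0$. There is $C$, depending only on $\ell$, $\eta$ and $N$, such that $W_1\le Ce_0^2$
and $e_k+\|\lambda^k-\lambda^*\|+\|y_i^k-\lambda^*\|\le Ce_0$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
We have $\sum_{i<l}\ip{u_i^1}{u_l^1}=\half\|s^1\|^2-\half\sum_i\|u_i^1\|^2$. Hence
\eqref{basic} with $k=1$ gives
\[
\half\|\lambda^1-\lambda^*\|^2+\Gamma_1+\half\|u_j^1\|^2\le\half e_0^2
+(\|T\|+\sqrt\ell)\big(\|z^1\|+\|u_j^1\|\big)\big(\|z^0\|+\|u_j^0\|\big).
\]
As $\Gamma_1\ge\|z^1\|^2$, Young's inequality shows that the left side is $O(e_0^2)$. Then so is
$R_1$, by its definition, and so is $\max\{E_1,0\}$, by \eqref{E3}. This bounds $W_1$. Now
\eqref{E1} and \eqref{E2} bound $\|\lambda^k-\lambda^*\|$ and $\|z^k\|$ for all $k$. The
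remaining bounds follow from $u_j^k=-\Delta\lambda^k-Bz^k$ for $k\geq1$.
\end{proof}

\section{Sharp Linear Convergence of the ADMM}\label{sec:main}

\subsection{$Q$-linear and $R$-linear convergence under quadratic growth}

A growth constant can always be decreased, so the condition $\mu\le\ell$ below excludes no
problem.

\begin{theorem}\label{thm:main}
Let $\gamma$ be admissible. Suppose that quadratic growth holds with constant $\mu\le\ell$ on a
set containing the points $y_j^k=\lambda^k+\gamma\sum_{l>j}A_l(x_l^k-x_l^{k-1})$, $k\geq1$. Then
\begin{equation}\label{delta}
(1+\delta)W_{k+1}\le W_k\quad(k\ge1),\qquad\delta=\frac{\eta\gamma\mu}{22(1+\gamma\ell)^2}.
\end{equation}
Moreover, $e_k\le C(1+\delta)^{-k/2}e_0$, where $C$ depends only on $\gamma\ell$, $\eta$ and
$N$, and $\lambda^k$ converges at the same rate to a point of $\Lambda^*$.
\end{theorem}

\begin{proof}
For $i\ne j$ the conjugate of $f_i$ has a $\sigma_i^{-1}$-Lipschitz gradient. Hence
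$D_i(y_j)\le D_i(y_i)+\ip{z_i}{h_i}+\half\|h_i\|^2$, and
\[
\tfrac\mu2\dist^2(y_j)\le D(y_j)\le G_k+\half\|z\|^2+\|h\|^2\le2G_k+\|h\|^2 .
\]
Since $\half\dist^2(\lambda)\le\dist^2(y_j)+\|y_j-\lambda\|^2$ and $\mu\le\ell$, inequality
\eqref{E3} yields
\[
\mu W_k\le4G_k+2\|h\|^2+\ell\|y_j-\lambda\|^2+\ell\max\{E_k,0\}\le22(1+\ell)^2(G_k+R_k).
\]
For $k\ge2$, take $\lambda^*$ nearest to $\lambda^{k-1}$ in \eqref{E1}. This gives
$W_k+\eta(G_k+R_k)\le W_{k-1}$, and \eqref{delta} follows.

Now take $\lambda^*$ nearest to $\lambda^k$. By \eqref{E1} and \eqref{E2},
$\frac5{12}\|\lambda^{k'}-\lambda^*\|^2\le W_k$ for all $k'\ge k\ge1$. Thus $(\lambda^k)$ is a
Cauchy sequence with the stated rate, and its limit lies in $\Lambda^*$. The bound on $e_k$
follows from Lemma \ref{lem:stab}, the lower bound on $W_k$, and
$u_j^k=-\Delta\lambda^k-Bz^k$.
\end{proof}

The largest penalty in range B gives the following bound.

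\begin{corollary}\label{cor:complexity}
Suppose that quadratic growth holds on $\RR^p$ with constant $\mu\le\ell$. Let $\kappa=\ell/\mu$
and $\gamma=10^{-4}\ell^{-1}(\log_2N)^{-2/3}$. Then $e_k\le\varepsilon e_0$ after
$O\big(\kappa(\log N)^{2/3}\log(C_N/\varepsilon)\big)$ iterations. The implied constant is
absolute, and $C_N$ depends only on $N$.
\end{corollary}

\subsection{Necessity of quadratic growth}

The next theorem is a multi-block counterpart of the characterization in \cite{ZAK}.

\begin{theorem}\label{thm:iff}
Let $\gamma$ be admissible.

{\rm(i)} Quadratic growth holds on $\RR^p$ if and only if there are $C$ and $\rho<1$ such that
$e_k\le C\rho^ke_0$ for all $k$ and all starting points.

{\rm(ii)} Quadratic growth holds on every bounded set, with a constant depending on the set, if
and only if such $C$ and $\rho$ exist for every bounded set of starting points.
\end{theorem}

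\begin{proof}
Growth implies the rate by Theorem \ref{thm:main}. In (ii), Lemma \ref{lem:stab} keeps the
points $y_j^k$ in a common bounded set.

For the converse, let $D(\lambda)<\infty$ and let $\lambda^*\in\Lambda^*$ be nearest to
$\lambda$. Start from $x^0=x^*$ and $\lambda^0=\lambda^*+\eta(\lambda-\lambda^*)$. These starting
points are bounded when $\lambda$ ranges over a bounded set. We have
$e_0=\dist(\lambda^0)=\eta\dist(\lambda)$, and $E_0\le\eta D(\lambda)/\ell$ by convexity of $D$.

The definition of $D$ gives $\ip{s^k}{\lambda-\lambda^*}\le D(\lambda)+F_k\le
D(\lambda)+\Gamma_k$. Multiply this by $\eta$ and add it to \eqref{E1}. Since
$\Delta\lambda^k=-s^k$, the result is
\[
\half\|\lambda^k-\lambda^0\|^2+E_k\le\half\|\lambda^{k-1}-\lambda^0\|^2+E_{k-1}+\eta D(\lambda).
\]
Choose $K\geq1$ with $C\rho^K\le\half$. Then $\dist(\lambda^K)\le e_0/2$, and so
$\|\lambda^K-\lambda^0\|\ge e_0/2$. Summing over $k\le K$ and using \eqref{E2}, we get
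$(\frac18-\frac1{48})e_0^2\le\eta(K+1/\ell)D(\lambda)$. Therefore
\[
D(\lambda)\ge\frac{\eta}{10(K+1/\ell)}\dist^2(\lambda).\qedhere
\]
\end{proof}

Growth can be checked by standard error bound arguments; compare \cite{LT,HL}.

\begin{corollary}\label{cor:growth}
In each of the following cases, \eqref{admm} converges $R$-linearly from every starting point
and for every admissible $\gamma$.

{\rm(i)} The gradients $\nabla f_i$ are Lipschitz for $i$ in some set $S$, and
$H=\sum_{i\in S}A_iA_i^\top/L_i\neq0$ has the same range as $[A_1,\ldots,A_N]$. In this case
growth holds on $\RR^p$, with $\mu$ the least positive eigenvalue of $H$.

{\rm(ii)} Each $f_i$ is the sum of a convex function $\tilde f_i$ with Lipschitz gradient and
the indicator function of a polyhedron $\mathcal X_i$.
\end{corollary}

\begin{proof}
(i) Smoothness gives $D_i(\lambda)\ge\|A_i^\top(\lambda-\lambda^*)\|^2/(2L_i)$ for $i\in S$. Thus
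$D(\lambda)\ge\half\|\lambda-\lambda^*\|_H^2$. The range condition gives
$\lambda^*+\ker H\subset\Lambda^*$, and growth follows.

(ii) Let $\mathcal N_i$ be the normal cone of $\mathcal X_i$ at $x_i^*$, let
$a_i=A_i^\top\lambda-\nabla\tilde f_i(x_i^*)$, and let $d_i$ be the projection of $a_i$ onto the
tangent cone. Then $\ip{a_i}{d_i}=\|d_i\|^2$, and $\|d_i\|$ is the distance from $a_i$ to
$\mathcal N_i$. For $\lambda$ in a bounded set and a fixed small $t>0$, polyhedrality gives
$x_i^*+td_i\in\mathcal X_i$, and smoothness then gives $D_i(\lambda)\ge\frac t2\|d_i\|^2$. The
set $\Lambda^*$ is defined by the polyhedral conditions $a_i\in\mathcal N_i$. By Hoffman's bound
\cite{Hof}, $\dist^2(\lambda)$ is at most a constant times $\sum_i\|d_i\|^2$. Thus growth holds
on bounded sets.
\end{proof}

\begin{remark}
Part (i) and Lemma \ref{lem:T}(iii) cover the three scenarios of \cite{LMZ} with all the
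penalties allowed there. Linear convergence of $e_k$ needs neither strong convexity of $f_1$
(scenario 2), nor a rank condition on $A_1$ (scenario 3), nor a restriction on $\lambda^0$.
\end{remark}

\begin{remark}
Growth is not sufficient if two functions lack strong convexity. For $f_1=0$, $f_2(x)=x^4$ and
the constraint $x_1+x_2=0$, we have $D=\infty$ outside $\Lambda^*=\{0\}$. Yet
$x_2^k+4(x_2^k)^3/\gamma=x_2^{k-1}$, so $x_2^k$ converges sublinearly if $x_2^0\ne0$. The
convergence theorem of \cite{TY} does allow two such functions, and its bound on $\gamma$ does
not involve $\sigma_2$. It is not contained in our results.
\end{remark}

\subsection{The exact rate under scenario 1}

Here we subtract the guaranteed curvature from the last dual function. Such shifts are standard
in the analysis of first-order methods; see \cite{GB,LRP}.

\begin{theorem}\label{thm:exact}
Assume scenario 1, with $j=1$, and let $\mu=\lambda_{\min}(A_NA_N^\top)/L_N$. If
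\begin{equation}\label{exactrange}
(2+\gamma\mu)\gamma\tau+3\gamma^2\mu\ell\le1,
\end{equation}
then $e_k=O\big((1+\gamma\mu)^{-k}\big)$. For every choice of the matrices, the constants
$\sigma_i$ and $L_N\geq\sigma_N$, and $\gamma$, some problem in scenario 1 attains this factor.
\end{theorem}

\begin{proof}
Take $\gamma=1$ and put $q=1+\mu$. Since $\mu\le\ell$, condition \eqref{exactrange} gives
$\mu<1$. The multiplier $\lambda^*$ is unique; write $d^k=\lambda^k-\lambda^*$. For $k\ge1$ set
\[
\tilde u_N=u_N-\mu d,\qquad\tilde z_N=B_N^\top(B_NB_N^\top)^{-1}\tilde u_N,
\]
and let $\tilde u_i=u_i$ and $\tilde z_i=z_i$ in the other blocks. Put
$\tilde s=\sum_i\tilde u_i$ and $\tilde v=B\tilde z=\tilde s-u_1$.

The function $\phi(y)=D_N(\lambda^*+y)-\frac\mu2\|y\|^2$ is convex, and it is $1$-smooth in the
norm $\|B_N^\top y\|$. We have $\nabla\phi(0)=0$, and $\nabla\phi(d)=\tilde u_N$ because
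$y_N=\lambda$. Cocoercivity therefore gives $\ip d{\tilde u_N}\ge\|\tilde z_N\|^2$.

Let $k\ge2$. Then $d^{k-1}=qd+\tilde s$, and so
\[
y_i-\lambda^*=(1-\mu^2)d-\mu\tilde s+\sum_{l>i}\Delta\tilde u_l\qquad(i<N).
\]
Add the inequalities $\ip{y_1-\lambda^*}{u_1}\ge0$ and
$\ip{y_i-\lambda^*}{u_i}\ge\|z_i\|^2$ $(1<i<N)$ to $1-\mu^2$ times the cocoercivity inequality.
This gives
\[
(1-\mu^2)\ip d{\tilde s}-\mu\ip{\tilde s}{\tilde s-\tilde u_N}
+\ip{\tilde s-\tilde v}{\Delta\tilde v}+\ip{\tilde z}{T\Delta\tilde z}\ge(1-\mu^2)\|\tilde z\|^2 .
\]
Substituting $2q\ip d{\tilde s}=\|d^{k-1}\|^2-q^2\|d\|^2-\|\tilde s\|^2$, we find
\begin{align*}
\tfrac{1-\mu}2\big(\|d^{k-1}\|^2-q^2\|d\|^2\big)
&\ge(1-\mu^2)\|\tilde z\|^2+\tfrac q2\|\tilde s\|^2-\ip{\tilde s}{\mu\tilde u_N+\Delta\tilde v}
+\ip{\tilde v}{\Delta\tilde v}-\ip{\tilde z}{T\Delta\tilde z}\\
&\ge(1-\mu^2)\|\tilde z\|^2-\tfrac\mu2\|\tilde u_N\|^2+\half\|\tilde v\|^2
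-\half\|\tilde v^{k-1}\|^2-\ip{\tilde z}{T\Delta\tilde z}.
\end{align*}
Define $V_k=\frac{1-\mu}2\|d^k\|^2+\half\|\tilde v^k\|^2+q^{-1}\|\tilde z^k\|_M^2$. Both
$\|\tilde u_N\|^2$ and $\|\tilde v\|^2$ are at most $\ell\|\tilde z\|^2$. Hence \eqref{ando} and
\eqref{exactrange} give
\[
V_{k-1}-q^2V_k\ge\Big(1-(2+\mu)\tau-\mu^2-\tfrac{3+\mu}2\mu\ell\Big)\|\tilde z^k\|^2
\ge\tfrac{1-\mu}2\mu\ell\,\|\tilde z^k\|^2 .
\]
So $d^k$ and $\tilde z^k$ are $O(q^{-k})$. The same holds for $z_N^k$, since
$\|z_N\|\le\|B_N^\top d\|$, and for $u_1^k=-\Delta\lambda^k-Bz^k$.

For the last claim take $b=0$ and $f_N=\frac{L_N}2\|\cdot\|^2$, and let the other $f_i$ be the
indicator function of $\{0\}$. Then $\lambda^k=(I+\gamma A_NA_N^\top/L_N)^{-k}\lambda^0$. Choose
$\lambda^0$ to be an eigenvector for the least eigenvalue of $A_NA_N^\top$.
\end{proof}

\begin{remark}
The potential in \cite[Theorem 3.1]{LMZ} is divided at each step by $1+\delta_1$, where
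$\delta_1\le2\gamma\mu\sigma_N/L_N$. Ours is divided by $1+2\gamma\mu+\gamma^2\mu^2$. For
example, let $N\ge3$, $\|A_i\|\le1$, $A_N=I$ and $\sigma_i=\sigma$, so that
$\tau\le(N-2)/(2\sigma)$ and we may take $\ell=(N-1)/\sigma$. The bound of \cite{LMZ} is at best
of order $N^2(L_N/\sigma)^2$ iterations per digit. Theorem \ref{thm:exact} with
$\gamma=\sigma/(2N)$ gives order $NL_N/\sigma$.
\end{remark}

\subsection{A matching lower bound for every penalty}

If $N=2$, then $\tau=0$, and \eqref{exactrange} allows $\gamma=(3\mu\ell)^{-1/2}$. This recovers
the order $\sqrt\kappa$ of \cite{GB}. For $N\ge3$, in contrast, no penalty improves on the order
in Corollary \ref{cor:complexity}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For every $N\ge3$ and
$0<\mu\le1$ there is a problem \eqref{P} with $b=0$, $f_i=\half\|\cdot\|^2$, $A_1$ of full column
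rank, $A_NA_N^\top\succeq\mu I$ and $\sum_iA_iA_i^\top\preceq20I$, such that for every $\gamma>0$
some sequence generated by \eqref{admm} satisfies
\[
\limsup_{k\to\infty}e_k^{1/k}\ge1-\frac{C\mu}{(\log_2N)^{2/3}} .
\]
\end{theorem}

This problem lies in all three scenarios, with $\kappa=20/\mu$. The harmonic sum in the proof is
the familiar reason why triangular truncation is unbounded \cite{KP,Osw}.

\begin{proof}
\emph{Step 1: modes.} Identify $\CC^d$ with $\RR^{2d}$. Given a family $H_1,\ldots,H_N$ of
positive semidefinite Hermitian matrices, choose $A_i$ with $A_iA_i^\top=H_i$ for $i<N$ and
$A_NA_N^\top=H_N+\mu I$. Put $m=\gamma\mu$. Call $w\in\CC\setminus\{0,1\}$ a \emph{mode} if, for
some $y\ne0$,
\begin{equation}\label{mode}
(I+\gamma wH_1)\cdots(I+\gamma wH_{N-1})\big((1+mw)I+\gamma wH_N\big)y=(1-w^2)y .
\end{equation}
Given a mode, set $y_N=y$, $u_i=A_iA_i^\top y_i$ and $y_{i-1}=y_i+\gamma wu_i$. Then
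\eqref{mode} says that $\gamma\sum_iu_i=-wy$. On multiples of the sequence $(1-w)^{-k}$, the
operator $\Delta$ is multiplication by $w$. Hence $\lambda^k=(1-w)^{-k}y$ and
$x_i^k=A_i^\top\big((1-w)^{-k}y_i\big)$ satisfy the optimality conditions of \eqref{admm}. The
factor of this sequence is $|1-w|^{-1}\ge1-|w|$, and it exceeds $1$ if $\re(1/w)>\half$.

Our problem is the orthogonal direct sum of five families, on which \eqref{admm} acts
separately. Each family satisfies $\sum_iH_i\preceq18I$, and matrices not specified are zero. In
the direct sum $H_1\ne0$, so $A_1$ can be chosen with full column rank.

\emph{Step 2: bounded $N$.} The first family is scalar, with all $H_i=0$. It has the mode $w=-m$.
The second is scalar, with $H_1=1$ and $H_N=1-\mu$. It has the mode $w=-2\gamma/(1+\gamma^2)$,
for which $|w|\le2\mu/m$.

In the third family, $H_1,H_2,H_N$ equal $a_1a_1^\top,a_2a_2^\top,a_3a_3^\top$, where
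$a_1=(1,1,1)^\top$, $a_2=(1,1,2)^\top$ and $a_3=(1,2,2)^\top$. In the variables
$(\gamma u_i,\lambda)$, the update of block $i$ is
\[
\gamma u_i\leftarrow J_i\Big(\lambda-\sum_{l\ne i}\gamma u_l\Big),\qquad
J_i=\gamma A_iA_i^\top(I+\gamma A_iA_i^\top)^{-1}.
\]
As $\gamma\to\infty$ and $m\to0$, the matrices $J_1,J_2,J_N$ tend to the orthogonal projections
onto $a_1,a_2,a_3$. The limit is the three-block ADMM with zero objective and constraint
$a_1x_1+a_2x_2+a_3x_3=0$. Chen, He, Ye and Yuan \cite{CHYY} proved that its iteration matrix has
spectral radius greater than $1$. By continuity, there are absolute constants $\gamma_0,m_0>0$
such that the third family has spectral radius greater than $1$ when $\gamma\ge\gamma_0$ and
$m\le m_0$.

For any other $\gamma$, one of the first two families has a mode with
$|w|\le\mu\max\{\gamma_0,2/m_0\}$. This proves the theorem for $N$ below any absolute bound.

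\emph{Step 3: two circulant families.} Let $n=N-1$, and let $\mathcal I$ be
$\{1,\ldots,\lfloor n/2\rfloor\}$ in the fourth family and $\{0,\ldots,\lfloor n/2\rfloor\}$ in
the fifth. On $\CC^{\mathcal I}$ let $U=\operatorname{diag}(e^{2\pi\ii r/n})_{r\in\mathcal I}$,
let $\mathbf 1$ be the vector of ones, and put
\[
H_{n-l}=\tfrac1nU^l\mathbf 1\mathbf 1^*U^{-l}\quad(0\le l<n),\qquad H_N=0 .
\]
Then $\sum_iH_i=I$. Since $U^n=I$, the product of the first $n$ factors in \eqref{mode} is $Q^n$,
where $Q=U^{-1}(I+\frac{\gamma w}n\mathbf 1\mathbf 1^*)$.

Write $\omega=1/w$. For $|\omega|\ge2\max\{1,m\}$ let $\theta=\log(1-w^2)-\log(1+mw)$, with
principal logarithms. Then $|\theta|\le\ln(8/3)<1$. Suppose that
\begin{equation}\label{secular}
\frac\omega\gamma=\frac1n\sum_{r\in\mathcal I}\frac1{e^{(\theta+2\pi\ii r)/n}-1},
\end{equation}
with nonzero denominators. Then $y=(e^{\theta/n}U-I)^{-1}\mathbf 1$ satisfies
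$Qy=e^{\theta/n}y$, so $w$ is a mode.

The function $1/(e^\zeta-1)-1/\zeta$ is holomorphic and bounded for $|\zeta|\le\pi+1$. Also
$1/(\theta+2\pi\ii r)=1/(2\pi\ii r)+O(r^{-2})$ for $r\ge1$. Therefore the terms $r\ge1$ contribute
$-\ii\Xi+O(1)$ to the right side of \eqref{secular}, where
\[
\Xi=\frac1{2\pi}\sum_{r=1}^{\lfloor n/2\rfloor}\frac1r=\Theta(\log N).
\]
If $\re\omega\ge2$ and $m\le1$, then $\theta\ne0$, and the term $r=0$ contributes
\[
\frac1{e^\theta-1}+O(1)=-\frac{\omega^2+m\omega}{1+m\omega}+O(1)=-\frac{\omega^2}{1+m\omega}+O(1).
\]
Thus, for the fourth and fifth families respectively, \eqref{secular} becomes
\begin{align}
\frac\omega\gamma+\ii\Xi&=\beta_4(\omega)&&\text{on }|\omega|\ge2\max\{1,m\},\label{eq4}\\
\varphi(\omega)+\ii\Xi&=\beta_5(\omega),\qquad
\varphi(\omega):=\frac\omega\gamma+\frac{\omega^2}{1+m\omega},
&&\text{on }\re\omega\ge2\ \ (m\le1).\label{eq5}
\end{align}
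Here $\beta_4$ and $\beta_5$ are holomorphic and bounded in modulus by an absolute constant
$c\ge1$.

\emph{Step 4: large $N$.} Put $m_1=1/(4(c+6))$. By Step 2 we may assume that $\Xi\ge4/m_1$ and
$\Xi^{2/3}>8(c+4)$. There are three cases.

(a) If $\gamma\le16\,\Xi^{-2/3}$, the first family has a mode with $|w|\le16\mu\,\Xi^{-2/3}$.

(b) Let $m\ge m_1$. Since $\gamma\ge m$, the disc $|\omega+\ii\gamma\Xi|\le\gamma\Xi/2$ lies in
the domain of \eqref{eq4}. On its boundary, the left side of \eqref{eq4} has modulus $\Xi/2>c$.
By Rouch\'e's theorem the disc contains a solution. This is a mode with
$|w|\le2/(\gamma\Xi)\le2\mu/(m_1\Xi)$.

(c) Let $\gamma>16\,\Xi^{-2/3}$ and $m<m_1$. We show that \eqref{eq5} has a solution, which gives
a divergent sequence. Put $K=c+4+2/\gamma$. Then $8K^{3/2}<\Xi$, $m\le\frac18$, and
$m^2K\le m(c+6)\le\frac14$. On the line $\omega=2+\ii\nu$,
\[
\re\varphi(\omega)=\frac2\gamma+\frac{4(1+2m)-(1-2m)\nu^2}{(1+2m)^2+m^2\nu^2}.
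\]
If $\re\varphi(\omega)\ge-c$, then $(1-2m)\nu^2\le K\big((1+2m)^2+m^2\nu^2\big)$. It follows that
$\nu^2\le4K$, $|\omega|^2\le5K$ and $|\varphi(\omega)|\le7K^{3/2}$. Consequently
\begin{equation}\label{line}
|\varphi(\omega)+\ii\Xi'|>c\qquad\text{whenever }\re\omega=2\text{ and }\Xi'\ge\Xi .
\end{equation}
With $\alpha=1/\gamma+1/m$ we have $\varphi(\omega)=\alpha\omega-m^{-2}+m^{-2}(1+m\omega)^{-1}$.
As $\Xi'\to\infty$, the function $\varphi+\ii\Xi'$ therefore has a zero
$(m^{-2}-\ii\Xi')/\alpha+o(1)$. The real part of this zero tends to $1/(m(1+\mu))>2$.

Now decrease $\Xi'$ to $\Xi$, and then subtract $t\beta_5$ as $t$ goes from $0$ to $1$. By
\eqref{line}, no zero crosses the line $\re\omega=2$. No zero escapes to infinity, because
$|\varphi|\to\infty$ there. By the argument principle, \eqref{eq5} has a solution with
$\re\omega>2$.
\end{proof}

Case (c), with $\mu$ small, also shows that range B cannot be enlarged by more than an absolute
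factor for large $N$.

\subsection{An example in which all blocks are constrained}\label{sec:example}

Corollary \ref{cor:growth}(ii) fails for general convex sets. Write
$x_i=(\xi_i,\zeta_i)\in\RR^2$ and consider
\[
\min\ \sum_{i=1}^N\big(\half\|x_i\|^2+\zeta_i\big)\quad\text{s.t.}\quad
-x_1+x_2+\cdots+x_N=0,\qquad\zeta_i\ge|\xi_i|^{3/2}\quad(1\le i\le N).
\]
The objectives are strongly convex quadratics, $A_i=\pm I$, and Slater's condition holds. The
solution is $x^*=0$, and $\Lambda^*=\{0\}\times[-1,1]$. Fix an admissible $\gamma$, for instance
one satisfying \eqref{oldrange}. Start from $x^0=0$ and $\lambda^0=(t_0,0)$. We claim that for
all sufficiently small $t_0>0$,
\begin{equation}\label{sublinear}
\dist(\lambda^k)\ge\frac1{1/t_0+47N\gamma k}\qquad(k\ge0).
\end{equation}

By Lemma \ref{lem:stab}, the vectors $\lambda^k$, $x_i^k$ and $y_i^k$ are $O(t_0)$ uniformly in
$k$. Write $A_i^\top y_i^k=(\alpha,\beta)$; for small $t_0$ we have $|\beta|\le\half$. Testing the
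optimality condition of block $i$ at the origin gives $\alpha\xi_i^k+\beta\zeta_i^k\ge\zeta_i^k$.
Hence $|\alpha||\xi_i^k|\ge\half|\xi_i^k|^{3/2}$, that is, $|\xi_i^k|\le4\alpha^2$.

Let $t_k$ be the first coordinate of $\lambda^k$, and let $\pi_k=\gamma\sum_i|\xi_i^k|$. Since
$y_i^k=\lambda^{k-1}-\gamma\sum_{l\le i}A_lx_l^k-\gamma\sum_{l>i}A_lx_l^{k-1}$, we obtain for small
$t_0$
\[
|t_k-t_{k-1}|\le\pi_k\le4N\gamma\big(|t_{k-1}|+\pi_k+\pi_{k-1}\big)^2
\le\tfrac1{10}\big(|t_{k-1}|+\pi_k+\pi_{k-1}\big).
\]
If $\pi_{k-1}\le t_{k-1}$, this gives $\pi_k\le\frac29t_{k-1}$ and
$t_k\ge\frac79t_{k-1}\ge\pi_k$. As $\pi_0=0$, these bounds hold for all $k\geq1$. Therefore
$\pi_k\le36N\gamma t_{k-1}^2$, and $1/t_k-1/t_{k-1}\le\pi_k/(t_kt_{k-1})\le47N\gamma$. This proves
\eqref{sublinear}.

\section{Conclusions}\label{sec:end}

When all functions but one are strongly convex and the penalty is admissible, quadratic growth of
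the dual gap characterizes linear convergence of the unmodified multi-block ADMM. For $N\ge3$ its
worst-case complexity with the best penalty has order $\kappa(\log N)^{2/3}$. We have not
optimized the absolute constants in range B or in \eqref{delta}. The exact factor
$1/(1+\gamma\mu)$ is proved only in scenario 1 under \eqref{exactrange}, and we leave the exact
factor in the other cases open.

\end{document}
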